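# The Matrix–Vector Complexity of Convex ReLU Training at Fixed Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many products with the data matrix are needed to solve the convex ReLU program used by the CRONOS algorithm. We consider the squared loss, data and labels of norm at most one, $P$ arbitrary activation patterns, and a fixed, sufficiently small weight decay. No spectral decay is assumed.

Under the accuracy criterion of the CRONOS convergence theorem, the worst-case complexity is $\tilde\Theta(\sqrt P/\epsilon)$ for $\epsilon\le c/P$. If constraint violations are instead summed over neurons, it is $\tilde\Theta(P/\epsilon)$ for $\epsilon\le c/\log(2P)$. The lower bounds hold for all adaptive randomized algorithms, even when constant objective error is allowed and one neuron suffices. The upper bounds count only products with the data matrix.

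## 1 Introduction

Convex reformulations replace a two-layer ReLU network by a group lasso problem with a polyhedral cone for each activation pattern [13]. Feng, Frangella and Pilanci [5] made this approach scalable with CRONOS, an ADMM method that accesses the data matrix $X\in\mathbb R^{n\times d}$ through matrix–vector products (matvecs). Under a spectral decay assumption, their Theorem 6.4 bounds the cost of accuracy $\epsilon$ by $\tilde O(ndP^2/\epsilon)$. Each inner step can be implemented with $O(P)$ matvecs, so their analysis gives $\tilde O(P/\epsilon)$ matvecs, with constants that depend on the instance.

It is not clear that this count must grow polynomially with $P$. All the cones come from the same matrix, and they differ only in the signs of its rows. A single matvec therefore carries information about every cone. The size of the output is no obstacle either, since a good network may have just one neuron.

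In this work we measure how much computation the patterns can share. Our contributions, for normalized data and small fixed weight decay, are as follows.

- We construct $P$ tests that share three random matrices. Each test takes $O(m)$ matvecs, yet deciding whether any of them succeeds takes $\Omega(Pm)$, provided $m\gtrsim\log(2P)$.
- We encode the tests as activation patterns. For small $\epsilon$, this gives a lower bound of $\Omega(\sqrt P/\epsilon)$ under the criterion of [5], and $\Omega(P/\epsilon)$ for summed violations.
- We give an algorithm that matches both bounds up to logarithms, in the ranges stated in the abstract.

Thus, without spectral decay, the dependence on $P$ can be reduced to $\sqrt P$ and no further, and the rate $1/\epsilon$ cannot be improved.

## 2 Related Work

Our arguments draw on convex neural networks, query lower bounds in linear algebra, and multiplier and bundle methods. Appendix A describes the closest results in each area and the ideas we borrow.

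## 3 Background

### 3.1 Convex ReLU networks

An activation pattern is a matrix $D=\operatorname{diag}(\mathbb 1(Xv\ge0))$. Given patterns $D_1,\dots,D_P$, set $J=2P$ and
$$F_i=-F_{P+i}=D_iX,\qquad G_i=G_{P+i}=(2D_i-I)X.$$
With $u=(u_1,\dots,u_J)$ and $\|u\|_{2,1}=\sum_i\|u_i\|$, the program of [5] is
$$p^\star=\min\{f(u):G_iu_i\ge0\text{ for all }i\},\qquad f(u)=\tfrac12\Big\|\sum_iF_iu_i-y\Big\|^2+\lambda\|u\|_{2,1}.\tag{1}$$
Unmarked norms are Euclidean or spectral. An instance is *normalized* if $\|X\|\le1$ and $\|y\|\le1$.

### 3.2 Accuracy and cost

For $q\in\{1,2\}$, define
$$\operatorname{viol}_q(u)=\Big(\sum_i\|(-G_iu_i)_+\|^q\Big)^{1/q}.$$
The feasibility gap in [5] corresponds to $q=2$. The case $q=1$ bounds the distance between $\sum_iF_iu_i$ and the output of the actual ReLU network with weights $u$.

An algorithm knows $y$, $\lambda$ and the patterns. It pays one unit for each product $Xv$ or $X^Tv$. Queries may be adaptive and randomized, arithmetic is exact, and all other computation is free. The letters $c,C$ denote positive absolute constants.

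## 4 Hard Instances via Shared Random Matrices

### 4.1 A link that only one key reveals

Let $m\ge C_1\log(2P)$ be an integer and put $N=Pm$. Let $k$ be the least power of two that is at least $N^{C_0}$. We first choose $C_0$ large, and then $C_1$.

The *keys* $S_1,\dots,S_P$ are diagonal sign matrices given by distinct rows of a $k\times k$ Hadamard matrix. Hence $\operatorname{tr}(S_iS_j)=0$ for $i\ne j$.

Independently draw a uniform unit vector $b\in\mathbb R^k$, Haar orthogonal matrices $U,U'$, and a $k\times k$ matrix $Z_0$ with independent $\mathcal N(0,1/k)$ entries. Put
$$M_i=S_iU,\qquad x_i=\frac1{\sqrt m}\sum_{l=2m+1}^{3m}M_i^lb,\qquad\vartheta=\frac1{8\sqrt m}.$$
Define $M_i',x_i'$ in the same way from $U'$. We compare the laws
$$\mathbb P_0:\ Z=Z_0,\qquad\qquad\mathbb P_i:\ Z=Z_0+\vartheta x_i'x_i^T.$$
A *tester* knows $b$ and may multiply vectors by $U,U',Z$ and their transposes. It can check key $i$ by computing $\langle x_i',Zx_i\rangle$ with $6m+1$ queries.

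### 4.2 Encoding keys as activation patterns

A neuron has coordinates $(a,p,p',s,t)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^{4k}\times\mathbb R$. Set $\gamma=1-1/m$ and define $\Phi=(\Phi^+,\Phi^-)\in\mathbb R^{4k}$ by
$$\Phi^\pm=\Big(p\mp\gamma Up-\frac{ab}{\sqrt m},\quad U'p'\mp\gamma p'-\frac{U'Zp}{\sqrt m}\Big).$$
Let $I_i\subset[4k]$ select coordinate $j$ of both components from $\Phi^+$ if $(S_i)_{jj}=1$, and from $\Phi^-$ otherwise. The selected coordinates form the vectors
$$e=(I-\gamma M_i)p-\frac{ab}{\sqrt m},\qquad e'=U'\Big[(I-\gamma M_i'^T)p'-\frac{Zp}{\sqrt m}\Big].\tag{2}$$

Put $\theta=10^{-4}$ and $\kappa=\lambda/k$. The rows of $X$ are the following linear forms, multiplied by a small absolute constant $c_X$.

| Row | Entry of $D_i$ | Label |
|---|---|---|
| $\pm\Phi_j-s_j-\kappa t$, for $j\in[4k]$ | $0$ | $0$ |
| $-s_j$, for $j\in[4k]$ | $\mathbb 1(j\in I_i)$ | $0$ |
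| $\theta a/\sqrt m-\langle b,p'\rangle-\kappa t$ | $0$ | $0$ |
| $a$ | $1$ | $1$ |

The patterns and labels do not depend on the random matrices. When $t=0$, pattern $i$ enforces $e=e'=0$. The coordinate $t$ serves only to make the cones full-dimensional.

Let $\hat f\le f$ be the objective that keeps only the last row of the loss. It can be evaluated without matvecs.

## 5 Sharing Work Across Patterns

Our algorithm gives each block a weight $w_i\ge\|u_i\|$ and queries blocks in proportion to their weights. Let $B=1+1/(2\lambda)$ and
$$\mathcal Z=\Big\{z=(w,u):\ w_i\ge\max(1/J,\|u_i\|),\ \sum_iw_i\le B\Big\}.$$
The convex function $\sum_i\big(w_i\log w_i+\|u_i\|^2/(2w_i)\big)$ has Bregman divergence $\mathcal B=\sum_i\mathcal B_i$, where
$$\mathcal B_i(z,z')=w_i\log\frac{w_i}{w_i'}-w_i+w_i'+\frac{w_i}2\Big\|\frac{u_i}{w_i}-\frac{u_i'}{w_i'}\Big\|^2.$$

**Algorithm 1.** The inputs are a level $\tau$ and iteration counts $L,L_{\rm in}$. Initialize $w_i^0=1/J$, $u^0=\bar u^0=0$ and $\nu^0=0$. For $t=1,\dots,L$, set $\sigma_t=t\sqrt J/L$ and perform these steps.

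1. Form $f_t$ from $f$ by linearizing the loss at $\hat u^t=\frac{(t-1)\bar u^{t-1}+2u^{t-1}}{t+1}$. Let $\mathcal Z_t=\{z\in\mathcal Z:f_t(u)\le\tau\}$. If this set is empty, report failure.
2. Let $\psi_i(u_i)=\frac12\|(\nu_i^{t-1}-\sigma_tG_iu_i)_+\|^2$. Initialize a model $\hat\psi_i$ as the tangent plane of $\psi_i$ at zero.
3. Repeat the following $L_{\rm in}$ times. Solve the *master problem*
$$\min_{z\in\mathcal Z_t}\ \mathcal B(z,z^{t-1})+\sum_i\hat\psi_i(u_i).$$
At its solution, sample $i$ with probability proportional to $w_i$. Replace $\hat\psi_i$ by its maximum with the tangent plane of $\psi_i$ at $u_i$.
4. Let $z^t$ solve the final master problem. Set $\nu_i^t=(\nu_i^{t-1}-\sigma_tG_iu_i^t)_+$ and $\bar u^t=\frac{(t-1)\bar u^{t-1}+2u^t}{t+1}$.

Return $\bar u^L$.

The master problem needs no matvecs, so the total cost is $O(L(J+L_{\rm in}))$.

## 6 Theoretical Analysis

### 6.1 The keys cannot be tested together

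**Proposition 1 (Indistinguishability).** *Every randomized tester that makes at most $10^{-6}Pm$ queries satisfies*
$$\frac1P\sum_{i=1}^P\big|\mathbb P_i(\text{accept})-\mathbb P_0(\text{accept})\big|\le\frac1{50}.$$

Checking the keys one at a time is therefore optimal up to a constant. The next proposition shows that solving (1) performs such a check.

**Proposition 2 (Embedding).** *There are absolute constants $\lambda_0,C_2>0$ with the following property. Let $0<\lambda\le\lambda_0$. Under each law, with probability at least $0.99$, Section 4.2 gives a normalized instance with valid activation patterns, and:*

1. *under $\mathbb P_0$, every $u$ satisfies $\hat f(u)\ge\frac12-C_2m\operatorname{viol}_1(u)$, so the zero network is optimal;*
2. *under $\mathbb P_i$ with $i\ge1$, a feasible point with one nonzero block has $f(u)\le\frac14$.*

### 6.2 Complexity of convex ReLU training

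**Theorem 3 (Lower bound).** *Let $0<\lambda\le\lambda_0$, $q\in\{1,2\}$ and $\epsilon\le cP^{1/q-1}/\log(2P)$. Suppose that, on every normalized instance with $P$ patterns and weight decay $\lambda$, an algorithm returns with probability at least $2/3$ a point satisfying*
$$f(u)\le p^\star+\tfrac18,\qquad\operatorname{viol}_q(u)\le\epsilon.$$
*Then it uses $\Omega(P^{1/q}/\epsilon)$ matvecs in the worst case. The hard instances have $n,d\le(P/\epsilon)^{O(1)}$.*

**Theorem 4 (Upper bound).** *Fix $\lambda>0$. For $q\in\{1,2\}$ and $\epsilon,\eta\in(0,1)$, a randomized algorithm returns, on every normalized instance and with probability at least $2/3$, a point with $f(u)\le p^\star+\eta$ and $\operatorname{viol}_q(u)\le\epsilon$. It uses*
$$\tilde O\Big(\frac{P^{1/q}}\epsilon+\frac P{\sqrt\eta}\Big)$$
*matvecs. The notation hides only dependence on $\lambda$ and powers of $\log(2P/(\epsilon\eta))$.*

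Taking $\eta=\epsilon$ gives our main conclusion.

**Corollary 5.** *Fix $0<\lambda\le\lambda_0$. On normalized instances, the worst-case matvec complexity of reaching objective error and violation at most $\epsilon$ is*

- *$\tilde\Theta(\sqrt P/\epsilon)$ for $\operatorname{viol}_2$, when $\epsilon\le c/P$;*
- *$\tilde\Theta(P/\epsilon)$ for $\operatorname{viol}_1$, when $\epsilon\le c/\log(2P)$.*

### 6.3 Comparison with the CRONOS guarantee

Theorem 6.4 of [5] concerns a triple $(u,v,s)$ with $s\ge0$. It evaluates the regularizer at $v$ and measures feasibility by $\|(u-v,Gu-s)\|$, where $G=\operatorname{diag}(G_i)$.

If both of its gaps are at most $\epsilon$, then $\operatorname{viol}_2(u)\le\epsilon$ and $f(u)\le p^\star+\epsilon+\lambda\sqrt J\epsilon$. In the range of Theorem 3, this objective error is at most $1/8$. Conversely, our output yields the triple $(u,u,(Gu)_+)$. The first part of Corollary 5 therefore holds for exactly their criterion.

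We do not impose their Assumption 6.2, that the ADMM matrix $H$ has $j$th eigenvalue $O(j^{-2\beta})$. Since $H\succeq G^TG=I_{2P}\otimes X^TX$, the constant in that assumption is at least $(2P)^{2\beta}\|X\|^2$, so it already hides a dependence on $P$. Our hard matrices do not have polynomial spectral decay with a uniform constant. Theorem 3 does not exclude faster methods for data that do.

## 7 Conclusion

For normalized data, small fixed weight decay and $\epsilon\le c/P$, the program solved by CRONOS has matvec complexity $\tilde\Theta(\sqrt P/\epsilon)$. This cost is already present in deciding whether any neuron should be used.

Several questions remain. What is the exact complexity under polynomial spectral decay? Does the lower bound persist for patterns generated by Gaussian gates? Can the master problems be solved cheaply enough for the saving in matvecs to reduce running time?

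## References

[1] Y. Bai, T. Gautam, S. Sojoudi. Efficient global optimization of two-layer ReLU networks: quadratic-time algorithms and adversarial training. *SIAM J. Math. Data Sci.*, 2023.

[2] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[3] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[4] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[5] M. Feng, Z. Frangella, M. Pilanci. CRONOS: Enhancing deep learning with scalable GPU accelerated convex neural networks. *NeurIPS*, 2024.

[6] M. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.

[7] S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. *ICML*, 2024.

[8] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.

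[9] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

[10] A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks: equivalent model classes and cone decompositions. *ICML*, 2022.

[11] A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[12] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[13] M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.

[14] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1976.

[15] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[16] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

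[17] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[19] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## Appendix A: Related Work

**Convex neural networks.** Solvers for (1) appear in [1, 5, 10]. Wang and Pilanci [17] prove hardness of approximation when all patterns are allowed. Kim and Pilanci [7] bound the error caused by subsampling. We study the cost of solving the program after its patterns have been supplied.

**Query lower bounds.** Deterministic $\Omega(1/\epsilon)$ bounds for linear equations and constraints are known [11, 12]. Randomized matvec bounds cover eigenvalue problems [2, 16], linear systems [4, 15] and matrix games [19]. We borrow the analysis of planted spikes through likelihood ratios from [16], and conditioning on the unobserved part of a random matrix from [2, 4]. These works do not treat many cones that share one matrix.

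Woodworth and Srebro [18] obtain a square-root dependence on the number of components of a finite sum. Their oracle reveals one component per query, whereas ours reveals information about all patterns. We know of no earlier matvec lower bound for (1) in which the dependence on $P$ and on $1/\epsilon$ multiply.

**Algorithms.** Algorithm 1 combines the proximal method of multipliers [14], accelerated level constraints [8] and incrementally updated lower models [9]. The square-root saving is analogous to that of variance reduction for matrix games [3].

## Appendix B: Proofs of Main Results

In B.1 and B.2, put $\delta=k^{-1/3}$ and $\rho=k^{-2/5}$. We write $O^*(a)$ for a quantity of norm at most $N^Ca$, where $C$ does not depend on $C_0$. Thus any error $O^*(k^{-c})$ is small once $C_0$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O^*(e^{-ck^{1/5}})$.

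### B.1 Proof of Proposition 1

We fix the tester's random seed and work under $\mathbb P_0$. Let $T\le10^{-6}N$ bound the number of queries. We will show that, for most transcripts and most keys, the likelihood ratio is at least $1-O^*(k^{-2/15})$.

**The transcript.** We may orthonormalize the queries. The information about $U$ is then $UV=Y$, where $V,Y$ have orthonormal columns $v_e,y_e$, indexed in time order. A *forward* query chooses $v_e$ and receives $y_e$. A *backward* query chooses $y_e$ and receives $v_e$. The same description applies to $U'$.

For $Z$, the right queries are orthonormal, and so are the left queries. A right query $v$ newly reveals $g=(I-Q)Zv$, where $Q$ projects onto the earlier left queries. Left queries are symmetric.

Call $b$ and all received vectors *fresh*. List the vectors in the order they arise, starting with $b$.

By induction on the queries and rotational invariance, the three matrices remain conditionally independent given the transcript. The unobserved parts of $U,U'$ remain Haar, and the unobserved part of $Z$ remains Gaussian. Hence each fresh vector is conditionally either a uniform unit vector or $\mathcal N(0,I/k)$, in a subspace of codimension at most $T$.

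Let $\mathcal E$ be the event that every fresh $h$ and every earlier vector $w$ satisfy
$$\big|\|h\|^2-1\big|\le\delta,\qquad|\langle h,S_iw\rangle|\le\delta,\qquad|\langle h,S_iS_jw\rangle|\le\delta$$
for all $i,j$, and $|\langle h,S_iS_jh\rangle|\le\delta$ for $i\ne j$.

Each of these quantities has second moment $O(1/k)$. For the last one, we use $\operatorname{tr}(S_iS_j)=0$ and $T^2\le k$. Chebyshev's inequality gives $\mathbb P_0(\mathcal E^c)=O^*(k^{-1/3})$.

The known part of $M_i$ is the partial isometry $K_i=S_iYV^T$. Define $K_i'$ likewise. Call key $i$ *light* if $\|K_i^m\|,\|K_i'^m\|\le1/k$.

**Lemma 6.** *On $\mathcal E$, the following statements hold.*

1. *At least $0.99P$ keys are light.*
2. *Let $g$ be $b$ or a fresh vector from a query to $Z$. Let $w$ be $g$ or an earlier vector. For every $K\in\{K_i,K_i'\}$ and $1\le j\le N^2$, both $\langle g,K^jw\rangle$ and $\langle w,K^jg\rangle$ are $O^*(\delta)$.*

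*Proof.* Put $A=V^TS_iY$. Then $\|A\|\le1$ and $K_i^j=S_iYA^{j-1}V^T$.

The entry $A_{e'e}=\langle v_{e'},S_iy_e\rangle$ has magnitude at most $\delta$ whenever the later of its two vectors is fresh. Set all such entries to zero, obtaining $\hat A=A+O^*(\delta)$. The remaining entries have one of three types:

- $e,e'$ are backward and $e'<e$;
- $e,e'$ are forward and $e'>e$;
- $e$ is backward and $e'$ is forward.

List the backward queries in decreasing time order, followed by the forward queries in increasing order. In this order, $\hat A$ is strictly triangular.

Write $\hat A=A_0+A_1$, where $A_0$ contains the entries of the third type. Then $A_0^2=0$ and $\|A_0\|\le1$. Since $\|\hat A\|\le2$,
$$\|\hat A^2\|_F=\|\hat AA_1+A_1A_0\|_F\le3\|A_1\|_F.$$

On $\mathcal E$, the vectors $S_iy_e$, over all keys $i$ and forward queries $e$, have a Gram matrix of norm at most $2$. So do the vectors $S_iv_e$ over backward queries. Summing their squared inner products with the columns of $V$ and $Y$, respectively, gives
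$$\sum_i\big(\|A_1\|_F^2+\|A_1'\|_F^2\big)\le4T,$$
where primes refer to $U'$. For at least $0.99P$ keys, the summand is at most $400T/P$. Fix such a key.

We use the known inequality $\|W^j\|_F^2\le\|W\|_F^{2j}/j!$ for strictly triangular $W$ (see [6]). To verify it, take $W$ upper triangular with columns $W_t$. For $j\ge2$, the squared norm of column $t$ of $W^j$ is at most $\|W_t\|^2$ times the total squared norm of the first $t-1$ columns of $W^{j-1}$. By induction, $\|W^j\|_F^2$ is at most the $j$th elementary symmetric polynomial in the numbers $\|W_t\|^2$, which gives the inequality.

For $j=\lfloor m/10\rfloor$, we obtain
$$\|\hat A^{2j}\|^2\le\Big(\frac{3600\,\mathrm e\,T}{Pj}\Big)^j\le4^{-j}\le\delta^2.$$
The last inequality follows from the choice of $C_1$. Hence $\|A^{2j}\|=O^*(\delta)\le k^{-1/4}$, and so $\|K_i^m\|\le\|A^{8j}\|\le1/k$. The same argument applies to $K_i'$, proving the first statement.

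For the second, let $\mathcal I$ be the set of backward queries made after $g$. Up to $O^*(\delta)$, the row vector $g^TS_iY$ is supported on $\mathcal I$. The same is true of every row of $A$ indexed by $\mathcal I$. Since $\|A\|\le1$, errors accumulate additively, and $g^TS_iYA^{j-1}$ is also supported on $\mathcal I$ up to $O^*(\delta)$.

But $V^Tw$ is $O^*(\delta)$ on $\mathcal I$, because the corresponding $v_e$ are fresh and come after $w$. This bounds $\langle g,K_i^jw\rangle$. Exchanging forward and backward queries bounds $\langle w,K_i^jg\rangle$. ∎

Given the transcript, $M_i$ is a *Haar extension* of $K_i$: it is uniform among orthogonal matrices that agree with $K_i$ on $\operatorname{range}(K_i^T)$.

**Lemma 7.** *Let $M$ be a Haar extension of a partial isometry $K$ of rank at most $N$. Let $\Pi$ project onto a fixed subspace of dimension $O(N)$ containing the ranges of $K$ and $K^T$. Then w.o.p.,*
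$$\Pi(M^j-K^j)\Pi=O^*(\rho)\qquad(1\le j\le N^2).$$

*Proof.* Fix a unit vector $w$ and put $r_l=(M-K)M^{l-1}w$. Then $\|r_l\|\le1$ and
$$(M^j-K^j)w=\sum_{l=1}^jK^{j-l}r_l.$$
Reveal $M$ along the orbit of $w$, one new orthogonal direction at a time. All the $r_l$ lie in the span of the at most $N^2$ revealed images.

These images are orthonormal. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $k/2$, so w.o.p. its projection under $\Pi$ is $O^*(\rho)$. Since $K$ commutes with $\Pi$, we get $\Pi(M^j-K^j)w=O^*(\rho)$. A union bound over a basis of $\operatorname{range}(\Pi)$ finishes the proof. ∎

The likelihood ratio depends on projections of $x_i$ of size about $k^{-1/2}$. The next lemma identifies their distribution at that scale.

**Lemma 8.** *Fix a transcript in $\mathcal E$ and a light key $i$, and write $K=K_i$. Let $\Pi$ project onto the span $\mathcal W$ of all transcript vectors and $\operatorname{range}(K)$. The conditional law of $x_i$ can be coupled with $\xi\sim\mathcal N(0,\Sigma)$, where*
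$$\Sigma=\Pi+\sum_{j=1}^{m-1}(1-j/m)\big(K^j+(K^j)^T\big),\qquad\|\Sigma\|\le m,$$
*so that w.o.p.*
$$\sqrt k\,\Pi x_i=\xi+O^*(k^{-7/30}),\qquad\xi=O^*(k^{1/10}),\qquad\|x_i\|^2=1+O^*(\delta).$$

*Proof.* Let the columns of $E$ be an orthonormal basis of $\mathcal W\ominus\operatorname{range}(K)$, so that $KK^T+EE^T=\Pi$. Let $\Gamma_0$ have the same number of columns, drawn independently from $\mathcal N(0,(I-\Pi)/k)$. Put $\Gamma=\Gamma_0(\Gamma_0^T\Gamma_0)^{-1/2}$.

The reflection $O=I-(E-\Gamma)(E-\Gamma)^T$ exchanges $E$ and $\Gamma$, and fixes $\operatorname{range}(K)$. Draw an independent Haar extension $\tilde M$ of $K$, and set $M=O\tilde M$. Given $\Gamma$, both $M$ and $\tilde M$ are Haar extensions. We realize $M_i$ as $M$.

The vectors $w_l=M^lb$ satisfy
$$\Pi w_l=Kw_{l-1}+E\Gamma^T\tilde Mw_{l-1}.\tag{3}$$
Since $M-\tilde M=(E-\Gamma)(E-\Gamma)^TM$, telescoping gives
$$\Gamma^T\tilde Mw_{l-1}-\Gamma^T\tilde M^lb=\sum_{j=1}^{l-1}\big[\Gamma^T\tilde M^{l-j}(E-\Gamma)\big]\big[(E-\Gamma)^TM^jb\big].\tag{4}$$
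Conditionally on $\Gamma$, apply Lemma 7 to both extensions on $\mathcal W+\operatorname{range}(\Gamma)$. Because $E^TK=\Gamma^TK=0$, each bracket is $O^*(\rho)$. Thus (4) is $O^*(\rho^2)$ for $l\le3m$.

Next, let
$$W=(I-\Pi)[\tilde M^{m+1}b,\dots,\tilde M^{3m}b].$$
Lemmas 6 and 7 give $\langle b,\tilde M^jb\rangle=O^*(\delta)$ for $1\le j\le3m$. Lightness and Lemma 7 give $\Pi\tilde M^lb=O^*(\rho)$ for $m\le l\le3m$. Therefore $W^TW=I+O^*(\delta)$. The first of these estimates, applied to $M$, also gives $\|x_i\|^2=1+O^*(\delta)$.

Write $W=W_0(W^TW)^{1/2}$, where $W_0$ has orthonormal columns in $\mathcal W^\perp$ and depends only on $\tilde M$. Then $\Xi=\sqrt k\,\Gamma_0^TW_0$ has independent standard Gaussian entries. W.o.p., $\Xi=O^*(k^{1/10})$ and $\Gamma_0^T\Gamma_0=I+O^*(\rho)$. Consequently,
$$\sqrt k\,\Gamma^TW=(\Gamma_0^T\Gamma_0)^{-1/2}\,\Xi\,(W^TW)^{1/2}=\Xi+O^*(k^{-7/30}).\tag{5}$$

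Index the columns of $\Xi$ by $m+1,\dots,3m$. Draw $\zeta_m\sim\mathcal N(0,\Pi)$ independently, and define $\zeta_l=K\zeta_{l-1}+E\Xi_l$. This Gaussian sequence is stationary, with covariance $\Pi$ and lag-$j$ covariance $K^j$.

Equations (3)–(5) imply
$$\sqrt k\,\Pi w_l-\zeta_l=K^{l-m}\big(\sqrt k\,\Pi w_m-\zeta_m\big)+O^*(k^{-7/30}).$$
For $l>2m$, lightness makes the first term $O^*(k^{-1/2})$. Taking $\xi=m^{-1/2}\sum_{l=2m+1}^{3m}\zeta_l$ proves the lemma. ∎

**The likelihood ratio.** Conditionally on $(b,U,U')$, the two laws differ only in the mean of $Z$. A right query $v$ with fresh vector $g$ contributes
$$k\vartheta\langle g,x_i'\rangle\langle v,x_i\rangle-\tfrac12k\vartheta^2\langle v,x_i\rangle^2\|(I-Q)x_i'\|^2$$
to the log-likelihood ratio. A left query contributes the same expression with $x_i,x_i'$ exchanged. Let $\mathcal L$ be the exponential of the sum of these terms. The likelihood ratio of the transcript is then
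$$\Lambda_i=\mathbb E_0[\mathcal L\mid\text{transcript}].$$

Fix a transcript in $\mathcal E$ and a light key. Apply Lemma 8 independently to $x_i,x_i'$, obtaining $\xi,\xi'$. For the $s$th query to $Z$, if it is a right query, put
$$\alpha_s=\langle g,\xi'\rangle,\qquad\beta_s=\vartheta\langle v,\xi\rangle.$$
For a left query, exchange $\xi$ and $\xi'$. Lemma 8 shows that $\|(I-Q)x_i'\|^2=1+O^*(\delta)$, and likewise for $x_i$. Hence, w.o.p.,
$$\log\mathcal L=\log\mathcal L_G+O^*(k^{-2/15}),\qquad\mathcal L_G=\exp\big(\langle\alpha,\beta\rangle-\tfrac12\|\beta\|^2\big).\tag{6}$$

The vectors $\alpha,\beta$ are jointly Gaussian and centered. The event $\mathcal E$ and the second part of Lemma 6 give
$$\operatorname{Cov}(\alpha)=I+O^*(\delta),\qquad\operatorname{Cov}(\beta_t,\alpha_s)=O^*(\delta)\quad(t\le s).$$
The queries on each side are orthonormal, so $\|\operatorname{Cov}(\beta)\|\le\vartheta^2m=1/64$.

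Regress $\beta=\Theta\alpha+\beta_\perp$, with $\beta_\perp$ independent of $\alpha$. Then $\|\Theta\|\le1/7$, and $\Theta$ is strictly triangular up to $O^*(\delta)$. It follows that $\det(I-\Theta)=1+O^*(\delta)$.

Let $\varphi$ be the standard Gaussian density. For some $\delta'=O^*(\delta)$, the density of $\alpha$ is at least $(1-\delta')e^{-\delta'\|\alpha\|^2}\varphi(\alpha)$. Moreover,
$$\varphi(\alpha)\mathcal L_G=\varphi\big((I-\Theta)\alpha-\beta_\perp\big).$$
Change variables to $\omega=(I-\Theta)\alpha-\beta_\perp$. With $\omega$ standard Gaussian and independent of $\beta_\perp$, Jensen's inequality gives
$$\mathbb E\mathcal L_G\ge\frac{1-\delta'}{|\det(I-\Theta)|}\,\mathbb Ee^{-\delta'\|(I-\Theta)^{-1}(\omega+\beta_\perp)\|^2}\ge1-O^*(\delta).$$

To control the event on which (6) fails, observe that
$$\mathbb E\mathcal L_G^2\le\big(\mathbb Ee^{\|\alpha\|^2/4}\ \mathbb Ee^{16\|\beta\|^2}\big)^{1/2}\le2^T.$$
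By Cauchy–Schwarz, that event contributes at most $2^{T/2}O^*(e^{-ck^{1/5}})\le\delta$ to $\mathbb E\mathcal L_G$. Since $\mathcal L\ge0$, we conclude that $\Lambda_i\ge1-O^*(k^{-2/15})$.

The total variation distance between the transcript laws is $\mathbb E_0(1-\Lambda_i)_+$. By Lemma 6, its average over $i$ is at most
$$\mathbb P_0(\mathcal E^c)+0.01+O^*(k^{-2/15})\le\frac1{50}.$$
Averaging over the tester's seed proves Proposition 1. ∎

### B.2 Proof of Proposition 2

**Validity of the patterns.** Take $t=1$, $p=p'=0$ and $a>0$ sufficiently small. Set $s_j=-\kappa/2$ on $I_i$ and $s_j=1$ elsewhere. Every row then has, strictly, the sign prescribed by $D_i$.

**Random estimates.** Put $R_i=(I-\gamma M_i)^{-1}$ and $r_i=R_ib/\sqrt m$, and define $R_i',r_i'$ likewise.

For a Haar matrix $M$ and an independent unit vector $w$, Lemma 7 with $K=0$ gives $\langle w,M^jw\rangle=O^*(\rho)$ for $1\le j\le N^2$. Also, $\sum_{j>N^2}\gamma^j\le me^{-m}$. Hence w.o.p.
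$$\|(I-\gamma M)^{-1}w\|^2=\frac{1+2\sum_{j\ge1}\gamma^j\langle w,M^jw\rangle}{1-\gamma^2}\le m.\tag{7}$$
The same expansion shows that $\langle r_i,x_i\rangle$ is within $10^{-3}$ of $m^{-1}\sum_{l=2m+1}^{3m}\gamma^l$.

W.o.p., $\|Z_0\|\le5/2$ and the following bounds hold for all $i$:
$$\|r_i\|,\|r_i'\|\le1,\qquad\|x_i\|,\|x_i'\|\le1.01,\qquad\langle r_i,x_i\rangle,\langle r_i',x_i'\rangle\ge\tfrac1{25},$$
$$|\langle r_i',Z_0r_i\rangle|\le\rho,\qquad\|R_i^TZ_0^Tr_i'\|,\ \|R_i'^TZ_0r_i\|\le3\sqrt m.$$
The last two follow from (7), since $Z_0^Tr_i'$ is independent of $U$ and $Z_0r_i$ is independent of $U'$. In particular, $\|Z\|\le3$, so a small absolute $c_X$ ensures $\|X\|\le1$.

**The null law.** Consider a neuron $v=(a,p,p',s,t)$ assigned to pattern $i$, and let $\chi=\|(-G_iv)_+\|$. For $j\in I_i$,
$$|\Phi_j|\le(|\Phi_j|-s_j-\kappa t)_++(s_j)_++\kappa|t|.$$
The residuals in (2) therefore satisfy $\|e\|+\|e'\|\le C(\chi+\kappa\sqrt k\|v\|)$. Solving (2) for $p,p'$ gives
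$$\langle b,p'\rangle=a\langle r_i',Z_0r_i\rangle+\langle R_i^TZ_0^Tr_i',e\rangle+\sqrt m\langle U'r_i',e'\rangle.$$

If $a\ge0$, the third row of the table now yields
$$a\big(\theta/\sqrt m-\rho\big)\le C\sqrt m\big(\chi+\kappa\sqrt k\|v\|\big).$$
If $a<0$, the last row yields $c_X|a|\le\chi$. Since $\kappa=\lambda/k$ and $k\ge m^{C_0}$, both cases imply
$$c_X|a|\le C_2m\chi+\lambda\|v\|.$$

Let $a_j$ be the first coordinate of block $u_j$. Summing over the blocks gives
$$\hat f(u)\ge\tfrac12-c_X\sum_j|a_j|+\lambda\|u\|_{2,1}\ge\tfrac12-C_2m\operatorname{viol}_1(u).$$

**The planted law.** Under $\mathbb P_i$, choose
$$a=1,\qquad p=r_i,\qquad p'=R_i'^TZr_i/\sqrt m,\qquad s=|\Phi|,\qquad t=0.$$
Then $e=e'=0$. Since $\|R_i'\|\le m$, we have $\|p'\|\le4$, so the neuron has norm at most $C$. Moreover,
$$\langle b,p'\rangle=\langle r_i',Zr_i\rangle\ge\vartheta/625-\rho\ge\theta/\sqrt m.$$
The neuron is therefore feasible for pattern $i$, and its output is $c_Xy$. Dividing it by $c_X$ gives zero loss and objective at most $C\lambda/c_X$. This is at most $1/4$ when $\lambda_0$ is small. ∎

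### B.3 Proof of Theorem 3

By Cauchy–Schwarz, $\operatorname{viol}_1\le J^{1-1/q}\operatorname{viol}_q$. Choose
$$m=\Big\lfloor\frac1{9C_2J^{1-1/q}\epsilon}\Big\rfloor.$$
The restriction on $\epsilon$ ensures $m\ge C_1\log(2P)$. The instance of Section 4.2 has $n,d=O(k)=(P/\epsilon)^{O(1)}$.

A product with $X$ or $X^T$ can be simulated by one query to each of $U,U',Z$. Run the algorithm on this instance, and accept if its output satisfies $\hat f(u)\le3/8$.

By Proposition 2, this tester accepts with probability at most $1/3+0.01$ under $\mathbb P_0$. It accepts with probability at least $2/3-0.01$ under every $\mathbb P_i$. Proposition 1 therefore forces more than $10^{-6}Pm/3=\Omega(P^{1/q}/\epsilon)$ matvecs. ∎

### B.4 Proof of Theorem 4

Constants in this proof may depend on $\lambda$. It suffices to treat $q=2$, since running that case with tolerance $\epsilon/\sqrt J$ gives $q=1$.

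**The divergence.** For $z,z'\in\mathcal Z$, write $\Delta_i=\|u_i-u_i'\|$. The entropy part of $\mathcal B_i$ is at least $(w_i-w_i')^2/(2\max(w_i,w_i'))$. Also,
$$\Delta_i\le w_i\|u_i/w_i-u_i'/w_i'\|+|w_i-w_i'|.$$
Hence $\Delta_i^2\le4\max(w_i,w_i')\mathcal B_i$. If $w_i>2w_i'$, we also have $\mathcal B_i\ge w_i/8\ge\Delta_i/12$. These facts and Cauchy–Schwarz give
$$\mathcal B_i(z,z')\ge\min\Big(\frac{\Delta_i^2}{8w_i'},\frac{\Delta_i}{12}\Big),\qquad\|u-u'\|_{2,1}^2\le8B\,\mathcal B(z,z').\tag{8}$$

We also use the standard three-point inequality. If $z$ minimizes a convex function plus $\mathcal B(\cdot,z^{t-1})$ over a convex set, then the value at any feasible $\tilde z$ exceeds the minimum by at least $\mathcal B(\tilde z,z)$.

**The inner loop.** Each $\psi_i$ is convex and has a $J$-Lipschitz gradient. At a master solution $z$, let $g_i=\psi_i(u_i)-\hat\psi_i(u_i)$. The model contains the tangent plane at zero, so $0\le g_i\le Jw_i^2/2$.

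We claim that updating block $i$ raises the master value by at least $g_i/(64Jw_i)$.

Choose $h\in\partial\hat\psi_i(u_i)$ from the optimality condition of the master problem. Then $z$ remains optimal if $\hat\psi_i$ is replaced by its supporting plane with slope $h$. That plane lies below $\psi_i$, so smoothness gives $\|\nabla\psi_i(u_i)-h\|^2\le2Jg_i$.

The updated model dominates both this plane and the new tangent plane. At any $\tilde z\in\mathcal Z_t$, the new master objective therefore exceeds the old minimum by at least
$$\mathcal B(\tilde z,z)+\big(g_i-\sqrt{2Jg_i}\,\|\tilde u_i-u_i\|\big)_+.$$
Put $\Delta_0=\sqrt{g_i/(8J)}\le w_i/4$. If $\|\tilde u_i-u_i\|\le\Delta_0$, the second term is at least $g_i/2$. Otherwise, (8) bounds the first term below by $\Delta_0^2/(8w_i)=g_i/(64Jw_i)$. Since $Jw_i\ge1$, the claim follows.

Block $i$ is sampled with probability at least $w_i/B$. The expected increase is thus at least $\sum_ig_i/(64JB)$.

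Let the *deficit* be the optimal value with the true functions $\psi_i$, minus the current master value. It is nonnegative and at most $\sum_ig_i\le JB^2/2$. Its expectation therefore contracts by a factor $1-1/(64JB)$ at each step. No increase can exceed the deficit, so $\sum_ig_i$ is also at most $64JB$ times the deficit.

Consequently, with $L_{\rm in}=O(J\log(JL))$, the final gap $g^t=\sum_ig_i$ in outer iteration $t$ satisfies $\mathbb Eg^t\le1/L$.

**The outer loop.** Suppose $\tau\ge p^\star$, and let $u^\star$ solve (1). Since $\lambda\|u^\star\|_{2,1}\le f(0)\le1/2$, the weights $w_i^\star=\|u_i^\star\|+1/J$ define a point $z^\star\in\mathcal Z$. It satisfies $\mathcal B(z^\star,z^0)=O(\log J)$. Because $f_t\le f$, it belongs to every $\mathcal Z_t$.

Feasibility of $u^\star$ gives $\sum_i\psi_i(u_i^\star)\le\frac12\|\nu^{t-1}\|^2$. The three-point inequality now yields
$$\mathcal B(z^t,z^{t-1})+\tfrac12\|\nu^t\|^2+\mathcal B(z^\star,z^t)\le\tfrac12\|\nu^{t-1}\|^2+\mathcal B(z^\star,z^{t-1})+g^t.$$
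Sum over $t$, and apply (8) and Markov's inequality. With probability at least $1/2$,
$$\|\nu^L\|^2+\sum_t\|u^t-u^{t-1}\|_{2,1}^2=O(\log J).\tag{9}$$

The output $\bar u^L$ is the average of the $u^t$ with weights $\sigma_t$. Coordinatewise, $\nu^L\ge0$ and $\nu^L\ge-\sum_t\sigma_tGu^t$. Thus
$$\operatorname{viol}_2(\bar u^L)\le\frac{\|\nu^L\|}{\sum_t\sigma_t}=O\Big(\frac{\sqrt{\log J}}{L\sqrt J}\Big).$$

The loss is $1$-smooth in $\|\cdot\|_{2,1}$, and $\bar u^t-\hat u^t=\frac2{t+1}(u^t-u^{t-1})$. Convexity of $f_t$, together with $f_t\le f$ and $f_t(u^t)\le\tau$, gives
$$f(\bar u^t)-\tau\le\frac{t-1}{t+1}\big(f(\bar u^{t-1})-\tau\big)+\frac2{(t+1)^2}\|u^t-u^{t-1}\|_{2,1}^2.$$
Multiply by $t(t+1)$ and sum. By (9), $f(\bar u^L)\le\tau+O(\log J/L^2)$.

It follows that
$$L=O\Big(\sqrt{\log J}\Big(\frac1{\epsilon\sqrt J}+\frac1{\sqrt\eta}\Big)\Big)$$
suffices for $f(\bar u^L)\le\tau+\eta/2$ and $\operatorname{viol}_2(\bar u^L)\le\epsilon$. The run costs $\tilde O(\sqrt P/\epsilon+P/\sqrt\eta)$ matvecs. Both inequalities can be checked with $J$ further matvecs.

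**Finding the level.** Bisect over the multiples of $\eta/2$. Treat $-\eta/2$ as a failed level. The first level that is at least $1/2$ succeeds with $u=0$. At every other tested level, repeat Algorithm 1 $O(\log(2/\eta))$ times, and declare success if some output passes the check.

With probability at least $2/3$, no tested level $\tau\ge p^\star$ fails. Bisection then ends with a successful level $\tau$ whose predecessor is below $p^\star$. Its output satisfies $f(u)\le p^\star+\eta$ and $\operatorname{viol}_2(u)\le\epsilon$. ∎
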